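\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Ac{\mathcal{A}}
\newcommand\Mc{\mathcal{M}}
\newcommand\Gc{\mathcal{G}}
\newcommand\Tc{\mathcal{T}}
\newcommand\ind{\mathbf{1}}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\begin{document}

\title{Thermodynamical limits for inhomogeneous car-sharing systems: from irreversible demand to universal dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field equations of a station-based car-sharing system in which a parking space is reserved at the start of each trip. The stations have a common finite capacity $K$ and are grouped into finitely many zones. The demand rates, which are all positive, and the means of the exponential travel times depend on the origin and on the destination. For every $K$ and every number $U\in(0,K)$ of cars per station, we prove a dichotomy governed by Kolmogorov's criterion. If the demand matrix is reversible, there is exactly one equilibrium point, whatever the travel times. If it is not, then travel times alone, chosen on a suitable subdivision of the zones, can produce any dynamics. More precisely, every flow on a closed manifold appears on an exponentially attracting invariant manifold, up to the unit of time and an arbitrarily small $C^1$ error in its vector field. Along this manifold, the throughput of the whole system follows any prescribed positive continuous function, up to a constant factor and an arbitrarily small relative error. In particular, every irreversible positive demand is compatible with arbitrarily many stable equilibria, with chaotic attractors, and with mixing times exponential in the number of stations. The travel times used in the construction have widely separated orders of magnitude.
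\end{abstract}

\section{Introduction}\label{sec:intro}
This paper deals with the long-time behavior of closed networks with $N$ stations and $M_N$ cars in the \emph{thermodynamical limit}, that is when $N\to\infty$ and $M_N/N\to U$. The usual program has three steps: derive a nonlinear differential system, show that it has a unique equilibrium point, and show that the solutions converge to this point. Performance and dimensioning are then read off the equilibrium.

For homogeneous car-sharing systems with reservation of the parking space, the first two steps are due to Bourdais, Fricker and Mohamed \cite{BFM,FM}. Fayolle and Fricker \cite{FF} treat the third one for infinite capacity, and state it for finite capacity with a sketch of the arguments. Real systems are not homogeneous. Without reservation, this does little harm: Fricker and Tibi \cite{FT} obtain, under a rerouting policy, a product form for every routing matrix and route-dependent travel times. Mohamed \cite{Mo} finds a unique stationary point in a spatial model where the duration of a trip grows with its length.

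We ask how much of the program survives when the finite-capacity model of \cite[Section~4.2]{FF} is given an origin--destination structure. The answer depends only on whether the demand is reversible. If it is, uniqueness always holds. If it is not, even slightly, then the demand, the capacity and the fleet size together put no restriction on the robust dynamics that may occur.

Particular mean-field networks are known to have several stable points \cite{AFRT} or periodic regimes \cite{RSV}. These examples use several classes of customers and specially chosen traffic. Here all cars are alike and the demand is given. The realization of arbitrary vector fields on invariant manifolds was developed for other equations, notably by Smale \cite{Sm}, Pol\'a\v{c}ik \cite{Po} and Vakulenko \cite{Va}.

\subsection{A particle model with zones}\label{sec:particle}
The $N$ stations have capacity $K$, with $1\le K<\infty$. They are partitioned into zones indexed by a finite set $I$. The proportion of stations in zone $i$ tends to $n_i>0$, and $M_N/N\to U\in(0,K)$. A parking space is free, reserved, or occupied by a car.

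For each ordered pair of stations, lying in zones $l$ and $i$, users wishing to go from the first to the second arrive according to a Poisson process of rate $\lambda_{li}/N$. We assume throughout that
\[
\lambda_{li}>0,\qquad \forall l,i\in I.
\]
A request is accepted if there is a car at the origin and a free space at the destination, and is lost otherwise. Upon acceptance, the car leaves and the space becomes reserved. The car parks there after an exponential time of parameter $\mu_{li}>0$. With a single zone, this is Model~3 of \cite{FF}.

The demand $\lambda$ is \emph{reversible} if $\pi_l\lambda_{li}=\pi_i\lambda_{il}$ for some positive vector $\pi$ and all $l,i$. By Kolmogorov's criterion \cite{Ke}, this means that
\begin{equation}\label{eq:kolcrit}
\lambda_{il}\lambda_{lh}\lambda_{hi}=\lambda_{ih}\lambda_{hl}\lambda_{li},\qquad\forall i,l,h\in I.
\end{equation}
Symmetric demands are reversible, and so are those where the choice of the destination does not depend on the origin. With three zones or more, a generic demand is not.

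A \emph{subdivision} splits each zone into finitely many smaller zones, which inherit its demand rates. It changes neither the stations, nor the users' requests, nor the fleet. It only allows the travel times to be specified more finely. Reversibility is not affected by a subdivision.

\subsection{The stations as queues}
Each station is a tandem with total capacity $K$. The first queue has infinitely many servers and holds the reservations, whose service times depend on the origin of the trip. The second has a single server and holds the cars.

Two effects are at work. First, a zone sending long trips to another one takes parking spaces away from it, even if very few cars are involved. Second, when the demand is not reversible, the loss of spaces in one zone changes the way cars are shared between two other zones. We shall use the first effect to store and read variables, and the second to feed them back.

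\subsection{Summary of the results}
\begin{itemize}
\item Section~\ref{sec:limit} gives the mean-field equations and states the dichotomy, Theorem~\ref{thm:main}. A reversible demand gives a unique equilibrium. Any other positive demand gives, for a suitable subdivision and suitable travel times, an approximation of any prescribed flow and of any prescribed throughput profile.
\item Section~\ref{sec:proof} contains the proof.
\item Section~\ref{sec:related} gives two complements. For every irreversible positive demand, uniqueness already fails without subdivision, for some travel times and some $U$. Moreover, the attractors of the limit trap the finite network for a time exponential in $N$.
\item The Appendix collects a monotonicity lemma and the facts on invariant manifolds that we use.
\end{itemize}

\section{Thermodynamical limit in the inhomogeneous case}\label{sec:limit}
Reservations with the same rate need not be distinguished. Let $\Tc_i\egaldef\{\mu_{li},\,l\in I\}$ be the set of \emph{types} of zone $i$. The state of a station of this zone is a pair $(j,k)$, where $j=(j_\tau)\in\N^{\Tc_i}$ counts the reservations of each type, $k$ counts the cars, and $|j|+k\le K$. For a family $\alpha=(\alpha_i)_{i\in I}$ of distributions on these sets, put
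\begin{gather*}
c_i\egaldef\alpha_i(|j|+k<K),\qquad d_i\egaldef\alpha_i(k>0),\\
a_{i\tau}\egaldef\sum_{l:\,\mu_{li}=\tau}n_l\lambda_{li}d_l,\qquad a_i\egaldef\sum_\tau a_{i\tau},\qquad b_i\egaldef\sum_l\lambda_{il}n_lc_l .
\end{gather*}
Let $\Lambda$ be the compact convex set of the families satisfying
\begin{equation}\label{eq:mass}
\sum_i n_i\sum_{j,k}(|j|+k)\,\alpha_i(j,k)=U.
\end{equation}
Denote by $\alpha^N_i(t)$ the empirical distribution of the stations of zone $i$.

\begin{prop}
If $\alpha^N(0)\to\alpha(0)\in\Lambda$, then $\alpha^N$ converges in probability, uniformly on compact time intervals, to the solution in $\Lambda$ of
\begin{multline}\label{eq:kolmo}
\frac{d\alpha_i(j,k)}{dt}+\Bigl[a_i\ind_{\{|j|+k<K\}}+\sum_\tau\tau j_\tau+b_i\ind_{\{k>0\}}\Bigr]\alpha_i(j,k)\\
=\sum_\tau a_{i\tau}\alpha_i(j-e_\tau,k)+\sum_\tau\tau(j_\tau+1)\alpha_i(j+e_\tau,k-1)+b_i\alpha_i(j,k+1),
\end{multline}
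where $\alpha_i$ vanishes outside its state space.
\end{prop}
\begin{proof}
The Markov process $\alpha^N$ has jumps of size $O(1/N)$ and total jump rate $O(N)$. Its drift converges uniformly to the polynomial vector field \eqref{eq:kolmo}, so Kurtz's theorem applies (see \cite{DN}). The left-hand side of \eqref{eq:mass} has derivative $\sum_in_i(a_ic_i-b_id_i)=0$.
\end{proof}

The \emph{throughput}, or number of accepted trips per station and per unit of time, is
\[
\Theta(\alpha)\egaldef\sum_{l,i}n_ln_i\lambda_{li}d_lc_i .
\]
We shall also regard \eqref{eq:kolmo} as a vector field on the affine hull of $\Lambda$.

\subsection{Equilibrium points viewed as tandems}\label{sec:tandem}
For constant rates $a_{i\tau}$ and $b_i>0$, equation \eqref{eq:kolmo} is the forward equation of a tandem with losses. Its stationary law is proportional to
\begin{equation}\label{eq:pform}
x_i^k\prod_\tau\frac{(a_{i\tau}/\tau)^{j_\tau}}{j_\tau!},\qquad x_i\egaldef\frac{a_i}{b_i},
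\end{equation}
as one checks term by term. Let $\ell_i\egaldef\sum_\tau a_{i\tau}/\tau$. The law of $|j|+k$ on $\{0,\dots,K\}$ is then proportional to $\sigma_r(\ell_i,x_i)$, where
\[
\sigma_r(\ell,x)\egaldef\sum_{j+k=r}\frac{\ell^jx^k}{j!}.
\]
Introduce the probability of not being saturated and the mean occupancy,
\[
\Phi_K(\ell,x)\egaldef\frac{\sum_{r<K}\sigma_r}{\sum_{r\le K}\sigma_r},\qquad W_K(\ell,x)\egaldef\frac{\sum_{r\le K}r\sigma_r}{\sum_{r\le K}\sigma_r},
\]
with $\Phi_0=0$. Under \eqref{eq:pform}, we have $c_i=\Phi_K(\ell_i,x_i)$ and $d_i=x_ic_i$.

For a positive vector $C$, consider the \emph{balance equations}
\begin{equation}\label{eq:balance}
\sum_lC_l\,(x_l\lambda_{li}-x_i\lambda_{il})=0,\qquad i\in I.
\end{equation}
They say that $(C_ix_i)$ is invariant for the irreducible jump rates $\lambda_{il}C_l$. Their solutions are therefore the multiples of a positive vector $\xi(C)$. The ratios $\xi_l(C)/\xi_i(C)$ are smooth, and homogeneous of degree $0$ in $C$.

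\begin{lem}\label{lem:equil}
The equilibrium points of \eqref{eq:kolmo} in $\Lambda$ correspond bijectively to the pairs $(c,x)$ of positive vectors such that $x$ solves \eqref{eq:balance} with $C_l=n_lc_l$, and
\begin{equation}\label{eq:fixed}
c_i=\Phi_K(\ell_i,x_i),\qquad \ell_i=\sum_l\frac{n_l\lambda_{li}}{\mu_{li}}\,x_lc_l,\qquad\sum_in_iW_K(\ell_i,x_i)=U .
\end{equation}
\end{lem}
\begin{proof}
Take an equilibrium point. Since $U<K$, some $c_l$ is positive. Since $U>0$ and reservations turn into cars, some $d_l$ is positive. Hence all $a_i$ and $b_i$ are positive, $\alpha_i$ is given by \eqref{eq:pform}, and $c_i,d_i>0$. The relation $a_i=x_ib_i$ is \eqref{eq:balance}. Conversely, given $(c,x)$, put $d_i=x_ic_i$. Then \eqref{eq:pform} defines an equilibrium point with these values of $c$ and $d$.
\end{proof}

\subsection{Results}\label{sec:results}
Let $\Ac$ be a compact $C^1$ submanifold without boundary, invariant under a flow. It is \emph{normally attracting} if there are $\beta_1>\beta_2\ge0$ such that, uniformly on $\Ac$ as $t\to\infty$:
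\begin{itemize}
\item the linearized flow at time $t$ is $O(e^{-\beta_1t})$ on the normal (quotient) bundle;
\item the linearized flow at time $-t$ is $O(e^{\beta_2t})$ on the tangent bundle.
\end{itemize}
Every trajectory starting near such a manifold converges exponentially fast to a trajectory lying on it (see Appendix~\ref{sec:A2}).

\begin{thm}\label{thm:main}
Fix $K\ge1$, $U\in(0,K)$, the sizes $n_i>0$ and the demand rates $\lambda_{li}>0$.
\begin{enumerate}
\item[(i)] Assume that $\lambda$ is reversible. Then, for every subdivision and all rates $\mu_{li}>0$, system \eqref{eq:kolmo} has exactly one equilibrium point in $\Lambda$.
\item[(ii)] Assume that $\lambda$ is not reversible. Let $\Mc$ be a smooth compact Riemannian manifold without boundary, $F$ a $C^1$ vector field on $\Mc$, $Y$ a positive continuous function on $\Mc$, and $\rho\in(0,1)$. Then there exist a subdivision, rates $\mu_{li}>0$, constants $\gamma,\gamma'>0$, a $C^1$ embedding $\iota$ of $\Mc$ into the relative interior of $\Lambda$, and a $C^1$ vector field $\widetilde F$ on $\Mc$ with flow $\widetilde\phi$, such that:
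\begin{itemize}
\item $\iota(\Mc)$ is invariant and normally attracting for \eqref{eq:kolmo};
\item the solution starting from $\iota(\omega)$ is $\alpha(t)=\iota(\widetilde\phi_{\gamma t}(\omega))$, for every $\omega\in\Mc$;
\item the vector field and the throughput satisfy
\[
\|\widetilde F-F\|_{C^1}<\rho,\qquad \sup_{\Mc}\Bigl|\frac{\Theta\circ\iota}{\gamma'Y}-1\Bigr|<\rho .
\]
\end{itemize}
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
Fix $K$, $U$, $n$ and an irreversible positive demand $\lambda$. Each of the following occurs for a suitable subdivision and suitable travel times.
\begin{enumerate}
\item[(a)] There are at least $r$ linearly stable equilibria, for any given $r$, with throughputs whose ratios are arbitrarily close to prescribed positive values.
\item[(b)] There is a stable periodic orbit along which the throughput varies by an arbitrarily large factor.
\item[(c)] There is an attractor carrying a transitive Anosov flow, and hence positive topological entropy.
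\end{enumerate}
\end{cor}
\begin{proof}
For (a), take the circle, a field with $r$ hyperbolic sinks, and a function $Y$ with the desired values at these sinks. For (b), take a nonvanishing field on the circle. For (c), take the suspension of a hyperbolic automorphism of the two-dimensional torus. All these properties persist under $C^1$-small perturbations \cite{KH}.
\end{proof}

\begin{rem}
Point (i) concerns uniqueness only. We do not prove convergence for reversible demand, even with a single zone. Point (ii) does not say that such behavior is typical. In our construction the travel times have very different orders of magnitude, most of the fleet is on very long trips, and $\gamma,\gamma'$ are small. It shows that a uniqueness or convergence theorem covering an irreversible positive demand must restrict the travel times.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
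Point (i) follows from a comparison argument. For point (ii), the difficulty is that the demand is given. With three zones, there are only two ratios $x_l/x_i$ through which irreversibility can act, whereas $\Mc$ has any dimension. We show in Section~\ref{sec:single} that one scalar feedback is enough. We then build a network with three time scales whose slowest variables obey such a feedback.

\subsection{The reversible case}
Since $\Lambda$ is compact, convex and forward invariant, Brouwer's theorem provides an equilibrium point. The vector $\pi$ solves \eqref{eq:balance} for every $C$. Hence two equilibria $(c,x)$ and $(\tilde c,\tilde x)$ satisfy $\tilde x=sx$ for a scalar $s$, and we may assume $s\ge1$. Put
\[
\Delta\egaldef\max_i\max\Bigl(\frac{\tilde c_i}{c_i},\frac{c_i}{s\tilde c_i}\Bigr).
\]
Suppose $\Delta>1$. By \eqref{eq:fixed}, both $\tilde\ell_i/\ell_i$ and $\tilde x_i/x_i$ lie in $[1/\Delta,s\Delta]$. Lemma~\ref{lem:A1} then gives, for every $i$,
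\[
\frac{c_i}{s\Delta}<\Phi_K(s\Delta\ell_i,s\Delta x_i)\le\tilde c_i\le\Phi_K(\ell_i/\Delta,x_i/\Delta)<\Delta c_i,
\]
which contradicts the definition of $\Delta$. So $\Delta\le1$, that is $\tilde c\le c\le s\tilde c$. In particular $\tilde\ell\ge\ell$. As $W_K$ is strictly increasing in both variables, the last equation of \eqref{eq:fixed} forces $s=1$, and then $\tilde c=c$. Point (i) is proved.

\subsection{A differential system with a single feedback}\label{sec:single}
From now on, $\lambda$ is not reversible and $\Mc,F,Y,\rho$ are fixed. Multiplying $Y$ by a constant, we assume $Y<1$.

Let $V$ be a smooth vector field and $Z$ a continuous function on an open subset of an affine space. We call $(V,Z)$ a \emph{realization} if there are a normally attracting invariant manifold $\Ac$, a smooth map $P$ from a neighborhood of $\Ac$ to $\Mc$ whose restriction to $\Ac$ is a $C^1$ diffeomorphism, and $\gamma,\gamma'>0$, such that
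\begin{equation}\label{eq:real}
\bigl\|\gamma^{-1}P_*(V|_{\Ac})-F\bigr\|_{C^1}<\rho,\qquad\sup_{\Ac}\Bigl|\frac{Z}{\gamma'\,Y\circ P}-1\Bigr|<\rho .
\end{equation}
By Lemma~\ref{lem:A2}, this property survives regular and singular perturbations. Our goal is to obtain it for the field \eqref{eq:kolmo} and $Z=\Theta$, with $\Ac$ inside $\Lambda$.

Let $E(\ell)\egaldef1-\Phi_K(\ell,0)$ be Erlang's loss probability. The mean occupancy $W_K(\ell,0)$ increases from $0$ to $K\ge1$, with positive derivative. The equation
\begin{equation}\label{eq:chi}
\chi(u)+W_K\bigl(u\chi(u),0\bigr)=1
\end{equation}
thus defines a smooth decreasing bijection $\chi:(0,\infty)\to(0,1)$.

\begin{prop}\label{prop:single}
There exist $q\ge1$, positive numbers $m_1,\dots,m_q$ and a smooth function $\Gamma:\R^q\to\R$ such that the system
\begin{equation}\label{eq:single}
\frac{dy_p}{dt}=m_p\bigl(\Gamma(y)-y_p\bigr),\qquad1\le p\le q,
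\end{equation}
together with $Z=\chi(y_1)$, is a realization, with $\Ac\subset(0,\infty)^q$.
\end{prop}

The embedding below is of the kind used for observers in \cite{KK}. The stabilization by a weighted Gramian is a classical device of linear control, see e.g.\ \cite{Ko}.

\begin{proof}
\emph{Embedding.} Let $q=2\dim\Mc+1$, and view vector fields as derivations. By Takens' theorem \cite[Theorem~3]{Ta}, for a generic pair $(F_1,\varphi)$ made of a $C^q$ vector field and a $C^q$ function, the map $(\varphi,F_1\varphi,\dots,F_1^{q-1}\varphi)$ embeds $\Mc$ in $\R^q$. This is an open condition. So we can choose such a pair of class $C^\infty$, with $\|F_1-F\|_{C^1}<\rho$ and $\varphi$ uniformly close to $\chi^{-1}\circ Y$. Put $m_p=pL$, with $L$ large, and
\[
T_p\egaldef\prod_{p'\ne p}\Bigl(1+\frac{F_1}{m_{p'}}\Bigr)\varphi .
\]
The polynomials $\prod_{p'\ne p}(1+s/m_{p'})$ form a basis of the polynomials of degree less than $q$. Hence $T=(T_p)$ is an embedding. As $L\to\infty$, each $T_p$ tends uniformly to $\varphi$. We fix $L$ so that all $T_p$ are positive and $|\chi(T_1)/Y-1|<\rho$.

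Let $\Ac=T(\Mc)$, and let $P$ be the projection of a tubular neighborhood onto $\Ac$, followed by $T^{-1}$. The function $T_p+F_1T_p/m_p$ does not depend on $p$. Write it as $\Gamma_0\circ T$, with $\Gamma_0$ smooth on $\R^q$. For every $\Gamma$ equal to $\Gamma_0$ on $\Ac$, the manifold $\Ac$ is invariant under \eqref{eq:single} and carries the field $F_1$.

\emph{Attraction.} For any smooth section $k$ of the conormal bundle of $\Ac$, there is such a $\Gamma$ with $d\Gamma=d\Gamma_0+k$ along $\Ac$. It remains to choose $k$.

Follow an orbit $y(t)$ in $\Ac$. Let $N_t$ be the linearized flow on the normal bundle for $\Gamma=\Gamma_0$. Let $B(t)$ be the image by $N_t^{-1}$ of the normal class at $y(t)$ of the vector $m=(m_p)$. It grows at most exponentially, uniformly in the orbit. For $\beta$ large, set
\[
G(t)\egaldef\int_t^\infty e^{-2\beta(s-t)}B(s)B(s)^{\top}ds,\qquad\text{so that}\quad G'=2\beta G-BB^{\top}.
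\]
We claim that $G(0)$ is positive definite. Take a conormal vector $\omega(0)$ in its kernel, and transport it by the adjoint linearized equation
\[
\omega_p'=m_p\omega_p-(\omega\cdot m)\,\partial_p\Gamma_0 .
\]
Then $\omega(t)\cdot m=0$ for all $t\ge0$. Hence $\omega_p(t)=\omega_p(0)e^{m_pt}$ and $\sum_pm_p\omega_p(0)e^{m_pt}\equiv0$. The $m_p$ are distinct, so $\omega(0)=0$.

Thus $G(0)^{-1}$ defines a continuous positive definite quadratic form $Q$ on the normal bundle. We take $k=-B(0)^{\top}G(0)^{-1}$ at the point $y(0)$. Write a solution of the new linearized equation on the normal bundle as $N_t\zeta(t)$. Then $\zeta'=-BB^{\top}G^{-1}\zeta$, the value of $Q$ is $\zeta^{\top}G^{-1}\zeta$, and
\[
\frac{dQ}{dt}=-2\beta Q-(B^{\top}G^{-1}\zeta)^2\le-2\beta Q .
\]
After replacing $k$ by a uniformly close smooth section, we still have $dQ/dt\le-\beta Q$. The flow on $\Ac$ does not depend on $\beta$. So $\Ac$ is normally attracting for $\beta$ large.
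\end{proof}

Fix a compact box $\mathcal Q\subset(0,\infty)^q$ containing $\Ac$ in its interior.

\begin{lem}\label{lem:dense}
The constants and the functions
\[
E_w(y)\egaldef E\Bigl(\chi(y_1)\bigl(w_0+\textstyle\sum_{p=1}^qw_py_p\bigr)\Bigr),\qquad w\in(0,\infty)^{q+1},
\]
span a dense subspace of $C^1(\mathcal Q)$.
\end{lem}
\begin{proof}
Since $E(0)=0$ and $E(\infty)=1$, we have, as $A\to\infty$,
\[
\int_{1/A}^A\bigl(E(su)-E(s)\bigr)\frac{ds}s=\int_A^{Au}E(s)\frac{ds}s-\int_{1/A}^{u/A}E(s)\frac{ds}s\longrightarrow\log u ,
\]
in $C^1$ on compact subsets of $\{u>0\}$. The closed span therefore contains $\log\chi(y_1)+\log(1+\sum_pw_py_p)$ for all $w_p>0$. It also contains the derivatives of these functions with respect to $w$. Letting $w\to0$ in these derivatives, we obtain all nonconstant monomials in $y$.
\end{proof}

\subsection{Construction of the network}\label{sec:network}
We call the original zones \emph{districts}, and denote them by $z,z'$. The word \emph{zone} now refers to the subdivision. Irreversibility is used only in the next lemma.

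\begin{lem}\label{lem:irrev}
Let $n^0\egaldef(1-U/K)n$. There are two districts, labelled $1$ and $2$, such that the numbers
\[
g_z\egaldef-\frac{\partial\Psi}{\partial C_z}(n^0),\qquad\text{where}\quad\Psi(C)\egaldef\log\frac{\xi_1(C)}{\xi_2(C)},
\]
satisfy $g_{z_+}>0>g_{z_-}$ for some districts $z_+$ and $z_-$.
\end{lem}
\begin{proof}
Normalize one coordinate of $\xi(C)$ to be $1$. Suppose that all the ratios have zero gradient at $n^0$. Then so has $\xi$, and differentiating \eqref{eq:balance} with respect to $C_l$ gives $\xi_l\lambda_{li}=\xi_i\lambda_{il}$ for all $l,i$. This is excluded, so $g\ne0$ for some pair of districts. By homogeneity, $\sum_zn^0_zg_z=0$, and hence $g$ takes both signs.
\end{proof}

\paragraph{Constants.} By Lemmas \ref{lem:dense} and~\ref{lem:A2}(i), Proposition~\ref{prop:single} still holds with a function of the form
\begin{equation}\label{eq:Gamma}
\Gamma(y)=K\Bigl(\sum_{h\in H}g_{z(h)}s_hE_{w_h}(y)-\kappa\Bigr).
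\end{equation}
Here $H$ is finite, $s_h>0$, $z(h)\in\{z_+,z_-\}$ and $\kappa\in\R$. We may assume that, for each $h$, the weights $w_{h0},\dots,w_{hq}$ are distinct. Define $s_\pm>0$ by
\begin{equation}\label{eq:stores}
s_++s_-=1,\qquad g_{z_+}s_++g_{z_-}s_-=0 .
\end{equation}
Put $b^0_z=\sum_{z'}\lambda_{zz'}n^0_{z'}$. Let $\xi$ be a positive multiple of $\xi(n^0)$, small enough for the relations
\begin{equation}\label{eq:muz}
\xi_z\Bigl(1+\frac{b_z^0}{\mu_z}\Bigr)=\frac1{1-U/K}
\end{equation}
to define positive rates $\mu_z$.

Four small parameters $\eta,\varepsilon,\delta,\mu_0$ will be chosen, in this order. We set $\theta\egaldef\varepsilon/\eta$.

\paragraph{Zones.} The subdivision is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
zone & district & size\\
\hline
locked zone & one in each $z$ & $n_z(U-\theta)/K$\\
stores $o_\pm$ & $z_\pm$ & $\theta s_\pm$\\
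sensors $h\in H$ & $z(h)$ & $\varepsilon s_h$\\
registers $p^+$, $1\le p\le q$ & $1$ & $\delta/(\theta\lambda_{12}\xi_1)$\\
registers $p^-$, $1\le p\le q$ & $2$ & $\delta/(\theta\lambda_{21}\xi_2)$\\
reference zone $0^+$ & $1$ & $\delta\varepsilon/(\theta\lambda_{12}\xi_1)$\\
core & one in each $z$ & the rest of the district\\
\hline
\end{tabular}
\end{center}

\paragraph{Travel times.} Put $\beta_z=\lambda_{1z}/\lambda_{12}$. The following trips are called \emph{long}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
trip & rate\\
\hline
$p^-\to p^+$ & $\delta\varepsilon^2\eta\,m_p$\\
$p^+\to p^-$ & $\delta\varepsilon^2\eta\,m_p(1+\varepsilon\kappa)$\\
$p^+\to h$, for $0\le p\le q$ and $h\in H$ & $\delta\varepsilon\beta_{z(h)}/w_{hp}$\\
$1^+\to o_\pm$ & $\delta\varepsilon\beta_{z_\pm}$\\
\hline
\end{tabular}
\end{center}
All trips to a locked zone have rate $\mu_0$. All remaining trips to district $z$ have rate $\mu_z$ and are called \emph{ordinary}. Until Section~\ref{sec:end}, we take $\mu_0=0$.

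Let us describe the role of these zones. The locked zones hold all the fleet except a mass $\theta$. The registers $p^+$ and $p^-$ almost saturate each other, and the difference between their occupancies is the variable $y_p$. This difference integrates the imbalance between districts $1$ and $2$, as in the antithetic feedback of \cite{BGK}. The sensors are loss systems loaded by the registers, and their saturation creates this imbalance. The stores withdraw cars from circulation, and so set the throughput.

For a store, a sensor or a register $i$, let $\nu_i$ be the marginal of $\alpha_i$ describing the long reservations, and $R_i$ their mean number. Set $\nu=(\nu_i)$ and
\begin{align}
X&\egaldef1-s_+R_{o_+}-s_-R_{o_-}-\eta\sum_{h\in H}s_hR_h,\label{eq:X}\\
\Gc&\egaldef\sum_{h\in H}g_{z(h)}s_h\,\nu_h(|j|=K)+\frac1\eta\sum_\pm g_{z_\pm}s_\pm\,\nu_{o_\pm}(K).\label{eq:G}
\end{align}
Here and below, $j$ counts the long reservations only.

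\subsection{First reduction: the ordinary trips}\label{sec:first}
We use \eqref{eq:mass} to eliminate one coordinate of a core. We then take $\nu$ as a first group of coordinates. The second group, called \emph{fast}, consists of the remaining coordinates; in a zone with long reservations, these are the masses of the states having a car or an ordinary reservation. The vector field is smooth in $\delta$ up to $\delta=0$, and $d\nu/dt$ is divisible by $\delta$.

At $\delta=0$, the long reservations are frozen, and the registers and the reference zone have size zero. All zones of a district $z$ see the same total arrival rate $a_z$ and the same service rate $b_z$. We write
\[
x_z=\frac{a_z}{b_z}=\theta\xi_zX_z,\qquad\Phi_{z,r}=\Phi_r(a_z/\mu_z,x_z),
\]
which defines $X_z$. A matrix is called \emph{Hurwitz} if all its eigenvalues have negative real part.

\begin{lem}\label{lem:fast}
Fix $\eta>0$, and let $\nu$ range over a compact set on which $X>0$. For $\varepsilon>0$ small and $\delta=0$, the fast system has an equilibrium, smooth in $\nu$, with a Hurwitz Jacobian and the following properties.
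\begin{enumerate}
\item[(a)] The locked zones are filled with reservations, and $a_z,b_z>0$.
\item[(b)] In any other zone $i$ of district $z$, we have $d_i=x_zc_i$. The mass of the unsaturated states with long reservations $j$ is $\nu_i(j)\Phi_{z,K-|j|}$.
\item[(c)] The functions $X_z$, $\Phi_{z,r}$ $(r\ge1)$, $(X_1-X_2)/\varepsilon$ and $\Theta/\theta$ of $(\nu,\varepsilon)$ extend smoothly to $\varepsilon=0$. Their values there are respectively $X$, $1$, $X\Gc$, and a positive constant times $X$.
\end{enumerate}
\end{lem}
\begin{proof}
The subspace where the locked zones are filled with reservations is invariant, because $\mu_0=0$. We first work in it. The total mass of the cars and ordinary reservations is then $\vartheta=\theta X$. Regard $\vartheta$ and the sizes of the zones as free parameters. Call \emph{base point} the value $\vartheta=0$, with cores of sizes $n^0_z$, and stores and sensors of size zero.

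For $\vartheta=0$ and any sizes, the state without cars or ordinary reservations is an equilibrium. Consider its Jacobian at the base point. The cores form an autonomous block, in which $a_z=0$. The masses of the states with at least two particles obey a triangular system with negative diagonal. When these masses vanish, the total masses $A_z$ of reservations and $D_z$ of cars in the core of $z$ obey
\[
A_z'=n_z^0\sum_{z'}\lambda_{z'z}D_{z'}-\mu_zA_z,\qquad D_z'=\mu_zA_z-b^0_zD_z .
\]
This is the forward equation of an irreducible chain, which describes a lone car. So $0$ is a simple eigenvalue, and it is removed by the mass constraint. By \eqref{eq:balance} and \eqref{eq:muz}, the null vector of mass one is $D_z=n^0_z\xi_z$, $A_z=b_z^0D_z/\mu_z$.

Each of the other diagonal blocks is the generator of a tandem of capacity $K-|j|$ without arrivals, restricted to vectors of sum zero. These blocks are Hurwitz, and so is the whole Jacobian.

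The implicit function theorem now gives a smooth family of equilibria with Hurwitz Jacobian near the base point. Since $x_z=0$ for $\vartheta=0$, the ratio $x_z/\vartheta$ is smooth. By the form of the null vector, it equals $\xi_z$ at the base point. Hence $X_z$ is smooth and equals $X$ at $\varepsilon=0$, and $a_z,b_z>0$ for small $\varepsilon>0$. Statement (b) is the product form \eqref{eq:pform} for the capacity $K-|j|$. Also $\Phi_{z,r}=1+O(\varepsilon)$ for $r\ge1$.

Transversally to the invariant subspace, the Jacobian is the generator of a locked station, killed when it is filled with reservations. As $a_z,b_z>0$, this state is reached from every other one. So this block is Hurwitz too.

Finally, let $C_z$ be the sum of $n_ic_i$ over the zones $i$ of district $z$. By (b), the vector $(x_z)$ solves \eqref{eq:balance} for this $C$. Therefore
\[
\log(X_1/X_2)=\Psi(C)-\Psi(n^0),\qquad\Theta=\theta\sum_{z,z'}\lambda_{zz'}\xi_zX_zC_zC_{z'} .
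\]
The second formula gives the claim on $\Theta/\theta$. Moreover,
\[
C_z=\Bigl(1-\frac{U-\theta}K\Bigr)n_z\Phi_{z,K}-\sum_in_i\,\nu_i(|j|=K)+O(\varepsilon^2),
\]
where the sum runs over the stores and sensors of district $z$. Up to $O(\varepsilon^2)$, the factor $\Phi_{z,K}$ does not depend on $z$. Indeed, it is $1+O(\varepsilon^2)$ if $K\ge2$. If $K=1$, its inverse is $1+x_z(1+b_z/\mu_z)$, and \eqref{eq:muz} applies. Since $\Psi$ is homogeneous of degree $0$, we get $\log(X_1/X_2)=\varepsilon\Gc+O(\varepsilon^2)$, which completes the proof of (c).
\end{proof}

Insert this equilibrium in the equations for $\nu$, and use the time $t_1=\delta t$. We obtain a closed system, denoted by $(S_\varepsilon)$. In it, each long reservation ends at the rate listed in Section~\ref{sec:network}, divided by $\delta$. In a station of district $z$ with long reservations $j$, a new one appears at rate $\Phi_{z,K-|j|}$ times
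\begin{equation}\label{eq:rates}
\begin{cases}
X_2\,c_{p^-}&\text{for the trips }p^-\to p^+,\\
X_1\,c_{p^+}&\text{for the trips }p^+\to p^-,\\
\beta_zX_1\,c_{p^+}&\text{for the long trips from $p^+$, $p\ge1$, to a store or a sensor},\\
\varepsilon\beta_zX_1\Phi_{1,K}&\text{for the trips from $0^+$ to a sensor}.
\end{cases}
\end{equation}
In particular,
\begin{equation}\label{eq:R}
\begin{aligned}
\frac{dR_{p^+}}{dt_1}&=X_2\,c_{p^+}c_{p^-}-\varepsilon^2\eta\,m_pR_{p^+},\\
\frac{dR_{p^-}}{dt_1}&=X_1\,c_{p^+}c_{p^-}-\varepsilon^2\eta\,m_p(1+\varepsilon\kappa)R_{p^-}.
\end{aligned}
\end{equation}

\subsection{Second reduction: the long trips}\label{sec:second}
\begin{prop}\label{prop:second}
For $\eta>0$ small, and then $\varepsilon>0$ small, the system $(S_\varepsilon)$ together with $Z=\Theta$ is a realization. On its invariant manifold, $\nu$ is bounded and $X$ is bounded below by a positive constant, uniformly in $\varepsilon$, and all $c_{p^\pm}$ are positive.
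\end{prop}
\begin{proof}
\emph{Scaling.} For $1\le r\le K$, put $\nu_{p^\pm}(K-r)=\varepsilon v^\pm_{p,r}$, with $v^\pm_{p,K+1}=0$, and
\[
u_p^\pm\egaldef\sum_rv^\pm_{p,r},\qquad y_p\egaldef\frac{R_{p^-}-R_{p^+}}{\varepsilon}=\sum_rr\,(v^+_{p,r}-v^-_{p,r}).
\]
By Lemma~\ref{lem:fast}, $c_{p^\pm}/\varepsilon$ is smooth in these variables and equals $u_p^\pm$ at $\varepsilon=0$. In the time $t_2=\varepsilon t_1$, the system is smooth up to $\varepsilon=0$, and \eqref{eq:R} becomes
\begin{equation}\label{eq:y}
\frac{dy_p}{dt_2}=\varepsilon\Bigl[\frac{X_1-X_2}{\varepsilon}\,\frac{c_{p^+}c_{p^-}}{\varepsilon^2}-\eta\,m_p\bigl(y_p+\kappa R_{p^-}\bigr)\Bigr].
\end{equation}
We use $y_p$ as a coordinate in place of $v^+_{p,1}$. Then $y$ is slow and all other coordinates are fast.

At $\varepsilon=0$, the registers obey
\begin{equation}\label{eq:layer}
\frac{dv^\pm_{p,r}}{dt_2}=\eta Km_p\ind_{\{r=1\}}-Xu_p^\mp\bigl(v^\pm_{p,r}-v^\pm_{p,r+1}\bigr).
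\end{equation}
Each store and each sensor obeys the forward equation of an Erlang loss system with $K$ servers. Its total offered load is
\begin{equation}\label{eq:loads}
Xu_1^+\quad\text{for both stores},\qquad X\Bigl(w_{h0}+\sum_pw_{hp}u_p^+\Bigr)\quad\text{for the sensor }h .
\end{equation}

\emph{Equilibrium of the fast system at $\varepsilon=0$.} The subspace where $v^\pm_{p,r}=0$ for all $r\ge2$ is invariant. On it, $u_p^+=y_p+u_p^-$ and
\begin{equation}\label{eq:u}
\frac{du_p^-}{dt_2}=\eta Km_p-Xu_p^-u_p^+ .
\end{equation}
By \eqref{eq:X}, this restricted system is smooth in $\eta$ up to $\eta=0$. For $\eta=0$ and $y\in\mathcal Q$, it has the following equilibrium: $u^-=0$, $u^+=y$, and the stores and sensors have their Erlang laws, with $X=\chi(y_1)$ by \eqref{eq:chi} and \eqref{eq:stores}.

The Jacobian at this point is block triangular, in the order registers, stores, sensors. The registers give the eigenvalues $-Xy_p$. The sensors give irreducible generators, restricted to vectors of sum zero.

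For the stores, let $\bar\nu$ be their common law, and write the perturbations as $\bar\nu f_\pm$ with $f_\pm$ centered. Equip the pairs $f=(f_+,f_-)$ with the scalar product $\langle f,f^*\rangle=\sum_\pm s_\pm\sum_j\bar\nu(j)f_\pm(j)f_\pm^*(j)$. Let $J$ be the pair whose two components are $j-R_{o_\pm}$. By \eqref{eq:X}, the perturbation of $X$ is $-\langle J,f\rangle$. A relative increase $e$ of the arrival rate changes the Erlang law by $e\bar\nu J$, to first order. The linearized equation is thus
\[
f'=\mathcal L\bigl(f+X^{-1}\langle J,f\rangle J\bigr),
\]
where $\mathcal L$ is the direct sum of the two birth and death generators. By reversibility of these chains, $\mathcal L$ is self-adjoint and negative definite on centered pairs. Its product with a positive definite self-adjoint operator has negative eigenvalues.

The restricted Jacobian is therefore Hurwitz. For small $\eta>0$ the equilibrium persists, is smooth in $(y,\eta)$, and keeps this property. By \eqref{eq:u}, it satisfies
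\begin{equation}\label{eq:product}
Xu_p^+u_p^-=\eta Km_p,
\end{equation}
so that $u_p^\pm>0$. By \eqref{eq:layer}, the eigenvalues transverse to the invariant subspace are the numbers $-Xu_p^\pm$. Hence the full fast Jacobian is Hurwitz for small $\eta>0$.

\emph{The slow system.} By \eqref{eq:loads}, the two stores have the same law at this equilibrium. Their contributions to \eqref{eq:G} cancel exactly, by \eqref{eq:stores}. By Lemma~\ref{lem:fast}(c) and \eqref{eq:product}, the bracket in \eqref{eq:y} is equal, at $\varepsilon=0$, to
\[
\eta\,m_p\Bigl[K\sum_{h\in H}g_{z(h)}s_h\,E\Bigl(X\bigl(w_{h0}+\textstyle\sum_{p'}w_{hp'}u_{p'}^+\bigr)\Bigr)-K\kappa-y_p\Bigr].
\]
As $\eta\to0$, we have $X\to\chi(y_1)$ and $u^+\to y$ in $C^1(\mathcal Q)$. After division by $\eta$, this field thus converges in $C^1(\mathcal Q)$ to \eqref{eq:single}, with $\Gamma$ given by \eqref{eq:Gamma}. By Lemma~\ref{lem:A2}(i), together with $Z=X$, it is a realization for small $\eta$.

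Fix such an $\eta$, and apply Lemma~\ref{lem:A2}(ii) with the function $\Theta/\theta$. At $\varepsilon=0$ this function is a positive multiple of $X$. We obtain the required realization for small $\varepsilon$. Its manifold tends to a compact set of the above equilibria, on which $X$ and $u_p^\pm$ are positive. This gives the last assertions.
\end{proof}

\subsection{End of the proof}\label{sec:end}
Fix $\eta$ and $\varepsilon$ so that Proposition~\ref{prop:second} holds, and so that Lemma~\ref{lem:fast} applies on a neighborhood of the invariant manifold. By Lemma~\ref{lem:A2}(ii), for small $\delta>0$ the field \eqref{eq:kolmo} with $\mu_0=0$, together with $\Theta$, is a realization. By Lemma~\ref{lem:A2}(i), this remains true for small $\mu_0>0$. All sizes and all rates $\mu_{li}$ are now positive.

The resulting manifold $\Ac$ lies in the affine hull of $\Lambda$. We must check that its points have positive coordinates. At the equilibria of Lemma~\ref{lem:fast} that it approximates, the quantities $a_z$, $b_z$, $d_{p^\pm}$ and $d_{0^+}$ are positive. Hence, if $\delta$ and $\mu_0$ are small enough, all $a_{i\tau}$ and $b_i$ are bounded below by a positive constant on $\Ac$.

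Let $\alpha(t)$, $t\in\R$, be an orbit in $\Ac$. Each $\alpha_i$ solves the forward equation of a finite irreducible chain whose time-dependent rates are bounded above and below. Let $\Pi(s,t)$ be its transition matrices. The entries of $\Pi(t-1,t)$ are bounded below uniformly in $t$, so these matrices contract the vectors of sum zero uniformly in $\ell^1$. The vectors $\alpha_i(s)$ are bounded and have sum one. Thus, for any probability vector $e$,
\[
\alpha_i(t)=\alpha_i(s)\Pi(s,t)=\lim_{s\to-\infty}e\,\Pi(s,t),
\]
and all the entries of this vector are positive.

So $\Ac$ lies in the relative interior of $\Lambda$. Taking $\iota=(P|_{\Ac})^{-1}$ and $\widetilde F=\gamma^{-1}P_*(V|_{\Ac})$ in \eqref{eq:real} gives point (ii). The proof of Theorem~\ref{thm:main} is complete. \hfill$\blacksquare$

\section{Two related results}\label{sec:related}

\subsection{Non-uniqueness without subdivision}
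Kolmogorov's criterion also characterizes uniqueness when the zones are kept as they are, provided that $U$ may vary.

\begin{thm}\label{thm:iff}
Fix $K\ge1$, the sizes $n_i>0$ and the demand rates $\lambda_{li}>0$. On the given zones, system \eqref{eq:kolmo} has a unique equilibrium point for all $\mu_{li}>0$ and all $U\in(0,K)$ if and only if $\lambda$ is reversible.
\end{thm}
\begin{proof}
One direction is Theorem~\ref{thm:main}(i). If $\lambda$ is not reversible, then by \eqref{eq:kolcrit} we can label three zones so that $\lambda_{21}\lambda_{13}\lambda_{32}>\lambda_{12}\lambda_{23}\lambda_{31}$. Let $C_i\to0$ for all other zones. Solving \eqref{eq:balance} for three zones gives
\[
\frac{\xi_1(C)}{\xi_2(C)}\longrightarrow\frac{\lambda_{21}(C_1\lambda_{31}+C_2\lambda_{32})+C_3\lambda_{23}\lambda_{31}}{\lambda_{12}(C_1\lambda_{31}+C_2\lambda_{32})+C_3\lambda_{13}\lambda_{32}},
\]
and this limit is strictly increasing in $C_1$. So there are positive vectors $c$ and $\tilde c$, equal except that $\tilde c_1=2c_1$, such that $x=\xi((n_ic_i))$ and $\tilde x=\xi((n_i\tilde c_i))$ satisfy $\tilde x_1/\tilde x_2>x_1/x_2$. With $d_i=x_ic_i$ and $\tilde d_i=\tilde x_i\tilde c_i$, we get $\tilde d_1/d_1>2\,\tilde d_2/d_2$.

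Multiply $\tilde c$ by a constant so that $\sum_in_i\tilde c_i=\sum_in_ic_i$. The ratios $c_i/\tilde c_i$ differ by a factor at most $2$. We can thus multiply $\tilde x$ by a constant so that
\begin{equation}\label{eq:between}
\frac{\tilde d_2}{d_2}<\frac{c_i}{\tilde c_i}<\frac{\tilde d_1}{d_1},\qquad\forall i\in I.
\end{equation}
For $t>0$ small and $r$ close to $1$, define $\ell_i$ and $\tilde\ell_i$ by $\Phi_K(\ell_i,x_i)=tc_i$ and $\Phi_K(\tilde\ell_i,\tilde x_i)=tr\tilde c_i$. As $\ell\to\infty$, both $\Phi_K(\ell,x)$ and $K-W_K(\ell,x)$ are equivalent to $K/\ell$. By the intermediate value theorem, there is $r=r(t)\to1$ such that
\[
\sum_in_iW_K(\ell_i,x_i)=\sum_in_iW_K(\tilde\ell_i,\tilde x_i).
\]
Call this common value $U$. We also have $\tilde\ell_i/\ell_i\to c_i/\tilde c_i$. By \eqref{eq:between}, for small $t$ the vector $(\ell_i,\tilde\ell_i)$ lies in the interior of the planar cone spanned by the vectors $(td_l,tr\tilde d_l)$, $l\in I$. It is therefore a combination of all of them with positive coefficients. Define $\mu_{li}$ by equating these coefficients to $n_l\lambda_{li}/\mu_{li}$. By Lemma~\ref{lem:equil}, $(tc,x)$ and $(tr\tilde c,\tilde x)$ are equilibria with the same $U$. They are distinct, since $c$ and $\tilde c$ are not proportional.
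\end{proof}

\subsection{The network with finitely many stations}
\begin{prop}\label{prop:finite}
Let $\Ac\subset\Lambda$ be a compact invariant set, asymptotically stable for \eqref{eq:kolmo}, and let $r_0>0$. There are $r,\beta>0$ such that the following holds for large $N$. If $\alpha^N(0)$ is within distance $r$ of $\Ac$, then $\alpha^N(t)$ stays within distance $r_0$ of $\Ac$ for all $t\le e^{\beta N}$, with probability at least $1-e^{-\beta N}$.

In particular, for every $K$, $U$, $n$ and every irreversible positive demand, there are a subdivision and travel times, independent of $N$, for which the worst-case mixing time in total variation is at least exponential in $N$.
\end{prop}
\begin{proof}
Choose $r<r_0$ and $T\ge1$ such that every solution in $\Lambda$ starting within $2r$ of $\Ac$ stays within $r_0/2$, and is within $r/2$ at time $T$. Compare $\alpha^N$ with the solution starting from the nearest point of $\Lambda$, which is at distance $o(1)$. The exponential martingale inequality and Gronwall's lemma (see \cite[Section~4]{DN}) show that they stay within $r/2$ of each other on $[0,T]$, with probability at least $1-e^{-3\beta N}$. Here $\beta>0$ does not depend on the starting point. Iterating over $\lceil e^{\beta N}\rceil$ intervals gives the first claim.

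For the second, apply the first to two stable equilibria given by Corollary~\ref{cor:main}(a). Up to an exponential time, the laws of the chains started near these two points are at total variation distance $1-o(1)$.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Monotonicity properties of the tandem}\label{sec:A1}
The following facts are classical for closed queueing networks. We include the short proof.

\begin{lem}\label{lem:A1}
Let $K\ge1$ and $\ell,x>0$.
\begin{enumerate}
\item[(i)] $\Phi_K$ is strictly decreasing and $W_K$ is strictly increasing in each variable.
\item[(ii)] The function $s\mapsto s\,\Phi_K(s\ell,sx)$ is strictly increasing on $(0,\infty)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $(p_k)$ and $(w_k)$ be positive sequences, with $(w_k)$ log-concave, and put $S_r(u)=\sum_{k\le r}p_ku^kw_{r-k}$. We claim that $S_r/S_{r-1}$ is strictly increasing in $u$. Indeed, the derivative of its logarithm with respect to $\log u$ is the difference between the means of $k$ under the weights defining $S_r$ and $S_{r-1}$. The ratio $w_{r-k}/w_{r-1-k}$ of these weights is nondecreasing in $k$, and only the first law charges $k=r$. So the difference is positive.

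Applied to the two factors of $\sigma_r$, this shows that $\sigma_r/\sigma_{r-1}$ is strictly increasing in $\ell$ and in $x$. The law of the occupancy thus increases strictly in the likelihood ratio order, which gives (i).

The sequence $(\sigma_r)$ is log-concave, as a convolution of log-concave sequences. Take $p_k=1$, $w=\sigma$ and $u=1/s$. Then $S_K/S_{K-1}=1/(s\Phi_K(s\ell,sx))$, which gives (ii).
\end{proof}

\subsection{Invariant manifolds}\label{sec:A2}
We use two standard theorems.

\paragraph{Persistence} (\cite{Fe71}, \cite[Theorem~4.1]{HPS}). Let $\Ac$ be normally attracting for a $C^1$ vector field $V$. Then every trajectory starting close enough to $\Ac$ converges exponentially fast to a trajectory in $\Ac$. Every field $V'$ sufficiently $C^1$-close to $V$ near $\Ac$ has a normally attracting invariant manifold. This manifold tends to $\Ac$ in the $C^1$ topology as $V'\to V$.

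\paragraph{Slow manifolds} (\cite[Theorem~9.1]{Fe79}). Consider a smooth system
\begin{equation}\label{eq:slowfast}
y'=\varepsilon f(y,v,\varepsilon),\qquad v'=g(y,v,\varepsilon).
\end{equation}
Assume that, for $y$ in a neighborhood of a compact set, there is a smooth function $v_0(y)$ such that $g(y,v_0(y),0)=0$ and $\partial_vg(y,v_0(y),0)$ is Hurwitz. Then, for small $\varepsilon$, there is a locally invariant graph $v=v_\varepsilon(y)$ over this compact set. It is of class $C^2$ in $(y,\varepsilon)$ and reduces to $v_0$ at $\varepsilon=0$.

\begin{lem}\label{lem:A2}
Realizations, as defined by \eqref{eq:real}, have the following properties.
\begin{enumerate}
\item[(i)] If $(V,Z)$ is a realization, so is every pair $(V',Z')$ such that, near $\Ac$, $V'$ is sufficiently $C^1$-close to $V$ and $Z'$ is sufficiently $C^0$-close to $Z$.
\item[(ii)] In the setting of \eqref{eq:slowfast}, let $Z(y,v,\varepsilon)$ be continuous. Suppose that $f(y,v_0(y),0)$ and $Z(y,v_0(y),0)$ form a realization, with manifold $\Ac$, and that the Hurwitz condition holds near $\Ac$. Then \eqref{eq:slowfast} and $Z(\cdot,\cdot,\varepsilon)$ form a realization for small $\varepsilon>0$. Its manifold tends to the graph of $v_0$ over $\Ac$.
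\end{enumerate}
\end{lem}
\begin{proof}
For (i), keep $P$, $\gamma$ and $\gamma'$. The perturbed manifold $\Ac'$ is $C^1$-close to $\Ac$. So $P|_{\Ac'}$ is a diffeomorphism, and its inverse $\iota'$ is $C^1$-close to that of $P|_{\Ac}$. Since $P$ is smooth, the field $(DP\,V')\circ\iota'$ is $C^1$-close to the original one. The strict inequalities \eqref{eq:real} are preserved.

For (ii), take the slow manifold over a compact neighborhood of $\Ac$. On it, the field divided by $\varepsilon$ is $f(y,v_\varepsilon(y),\varepsilon)$, and (i) applies. We obtain an invariant manifold which is normally attracting inside the slow manifold, with rates $\beta_1,\beta_2$ of order $\varepsilon$.

Transversally to the slow manifold, the linearized equation has matrix $\partial_vg+O(\varepsilon)$. Along an orbit, this matrix stays in a compact set of Hurwitz matrices and varies slowly. Its solutions therefore decay at a rate bounded below independently of $\varepsilon$. The linearized flow on the full normal bundle is block triangular with these two blocks. So the manifold is normally attracting in the whole space. It suffices to compose $P$ with the projection on $y$, and to multiply $\gamma$ by $\varepsilon$.
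\end{proof}

\end{document}
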